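# Undoing Attacks Through Saturated Actuators: Recovery Time to Within a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable discrete-time LTI system with $n$ states and $m$ individually bounded actuators. We ask how many steps an operator, who knows the state and has regained the actuators, needs to return to the origin from the worst state that an attack could produce under the same bounds. We show that adding one Linear Matrix Inequality to a known ellipsoidal safety condition determines this recovery time within a factor $O(\log 2mn)$, uniformly in the time constants, the conditioning, and the bounds. The inequality is linear in the bounds. Semidefinite programming therefore yields safe bounds whose certified recovery time is within the same factor of the best that any bounds achieve. Under the Exponential Time Hypothesis, no polynomial-time algorithm estimates the recovery time, or its minimum over the bounds, within a factor $o(\log mn/\log\log mn)$.

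## I. INTRODUCTION

An attacker who takes over the commands of a cyber-physical system must still act through its actuators. Kafash, Giraldo, Murguia, Cardenas, and Ruths [1] turned this into a defense. They use Linear Matrix Inequalities (LMIs) to choose artificial actuator bounds that put all dangerous states out of reach. They note that convergence may become slower, and leave the balance between security and stabilization to future work.

The bounds that restrain the attacker also restrain whoever repairs the damage. Tighter bounds leave less to undo, and less authority to undo it with. How long does it take to undo the worst attack, and which bounds make this time shortest?

We have not found this question in the literature. The designs in [1], [2] control which states are reachable, but not how quickly. Recovery inputs from a given state are computed online in [3]. The closest estimates are those of Bouvier and Ornik [4], who bound the reach time from a given state using a Lyapunov pair. The gap between their upper and lower bounds depends on the conditioning of that pair. Estimates based on eigenvalues alone [5], [6] cannot distinguish one choice of actuator bounds from another. Exact containment of zonotopes is coNP-complete [7], but this does not limit how well a recovery time can be approximated.

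We make three contributions, all for stable, noise-free systems with symmetric bounds. First, we give an LMI test that determines the recovery time within a factor $O(\log 2mn)$ (Theorem 1). Second, we design safe bounds whose recovery time is optimal within that factor (Theorem 2). Third, we prove that estimation within any constant factor is NP-hard. Under the Exponential Time Hypothesis (ETH), our factor is optimal up to $\log\log mn$ among polynomial-time estimates (Theorem 3). We close with two examples and a vehicle platoon.

## II. BACKGROUND

Consider the real system

$$x_{k+1}=Fx_k+Gu_k,\qquad [u_k]_i^2\le\gamma_i,\quad i=1,\dots,m. \tag{1}$$

Throughout, $x_k\in\mathbb R^n$, $G\ne0$, $\gamma_i>0$, and $F$ has spectral radius $\rho<1$. Write $\Gamma=\operatorname{diag}(\gamma)$. Let $\mathcal R_t$ be the set reachable from the origin in $t$ steps, and let $\mathcal R$ be the closure of $\bigcup_t\mathcal R_t$.

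The **recovery time** $T(\gamma)$ is the least $t$ such that every state in $\mathcal R$ can be steered to the origin in $t$ steps of (1). We set $T_{\rm opt}=\min_{\gamma>0}T(\gamma)$. Since $\mathcal R$ is invariant, a recovery never leaves $\mathcal R$.

Let $\mathcal H$ be the space of sequences

$$h_k=\Gamma^{1/2}G^\top(F^\top)^kc,\qquad k\ge0,\quad c\in\mathbb C^n .$$

We write $|h_k|$ for the Euclidean norm, and $\|h\|_p$ for the $\ell^p$ norm over all times and coordinates. Put $\hat h(z)=\sum_kh_kz^k$. The shift $(Sh)_k=h_{k+1}$ maps $\mathcal H$ to itself and increases no $\ell^p$ norm. Its eigenvalues are among those of $F$, and are all of them if $(F,G)$ is controllable.

**Lemma 1.** *$T(\gamma)\le t$ if and only if*

$$\|S^th\|_1\le\tfrac12\|h\|_1\quad\text{for all }h\in\mathcal H. \tag{2}$$

*Hence $T(\alpha\gamma)=T(\gamma)$ for $\alpha>0$, and $T(\gamma)$ is at most the largest recovery time of the single-input systems formed by the nonzero columns of $G$.*

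***Proof:*** Recovery in $t$ steps means $F^t\mathcal R\subseteq-\mathcal R_t=\mathcal R_t$. Both sets are compact and convex. Their support functions at a real $c$ are $\sum_{k\ge t}\|h_k\|_1$ and $\sum_{k<t}\|h_k\|_1$, respectively. This gives (2) for real $h$. Averaging over $\operatorname{Re}(e^{i\theta}h)$ extends it to complex $h$. Finally, (2) is homogeneous and can be summed over the actuators. ∎

We use two classical devices. The first is reduction modulo an annihilating polynomial, as in [5]. Suppose that numbers $\lambda_j$ and positive integers $\ell_j$ satisfy $\sum_j|\lambda_j|^{\ell_j}\le1/5$. Put $p(z)=\prod_j(z^{\ell_j}-\lambda_j^{\ell_j})$ and $M=\sum_j\ell_j$. Expanding the product gives

$$\|p(S)h-S^Mh\|_1\le(e^{1/5}-1)\|h\|_1\le\tfrac14\|h\|_1. \tag{3}$$

The second is an inequality of Bernstein–Walsh type.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. If $r>1$ and $r\rho<1$, then every $h\in\mathcal H$ satisfies*

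$$\sum_kr^{2k}|h_k|^2\le\|h\|_2^2\,\max_{|z|=r}\prod_j\Big(1+\frac{(r^2-1)(1-|\lambda_j|^2)}{|1-\bar\lambda_jz|^2}\Big).$$

***Proof:*** The product equals $|\Theta(z)|^2$, where $\Theta(z)=\prod_j(z-\lambda_j)/(1-\bar\lambda_jz)$. Since $F$ is real, $\hat h/\Theta=P/\prod_j(z-\lambda_j)$ for a vector polynomial $P$ of degree less than $n$. This is a power series in $1/z$ on $|z|\ge1$. Its mean square on $|z|=r$ is therefore at most its mean square on $|z|=1$, which is $\|h\|_2^2$. ∎

## III. RESULTS

Recovery is an $\ell^1$ property, while LMIs measure $\ell^2$ norms. Comparing the two directly over a horizon $\delta$ loses a factor $\sqrt\delta$. This loss grows without bound as the plant is sampled faster. The following lemma removes it by cancelling the fast modes and showing that the slow ones cannot concentrate in time.

**Lemma 3.** *Let $\delta,K\ge1$. If $\sum_ke^{k/\delta}|h_k|^2\le K\|h\|_2^2$ for all $h\in\mathcal H$, then*

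$$T(\gamma)\le\delta\ln(3700\,Kmn^3).$$

***Proof:*** Since $\sum_{k\ge0}e^{-k/\delta}\le2\delta$, the Cauchy–Schwarz inequality gives

$$\|S^ty\|_1\le\sqrt{2mK\delta}\;e^{-t/(2\delta)}\|y\|_2,\qquad y\in\mathcal H. \tag{4}$$

Call an eigenvalue $\lambda$ of $S$ *fast* if $1-|\lambda|\ge n/\delta$, and *slow* otherwise. Let $\mathcal H_s$ be the spectral subspace of the slow eigenvalues.

On $(\mathcal H_s,\|\cdot\|_2)$, the singular values of $S$ are at most one, and their product is $\prod_{\rm slow}|\lambda|$. The square of the smallest is therefore at least $\prod_{\rm slow}|\lambda|^2\ge1-2n^2/\delta$. Thus, for $y\in\mathcal H_s$,

$$|y_0|^2=\|y\|_2^2-\|Sy\|_2^2\le(2n^2/\delta)\|y\|_2^2 .$$

Applying this to the shifts of $y$ gives the same bound for every $|y_k|^2$. Since $\|y\|_2^2\le\|y\|_1\max_k|y_k|$, we obtain

$$\|y\|_2\le n\sqrt{2/\delta}\,\|y\|_1,\qquad y\in\mathcal H_s. \tag{5}$$

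Now apply (3) to the fast eigenvalues, with multiplicity, taking $\ell_j=\lceil(\delta/n)\ln5n\rceil$. If there are none, take $p=1$. A fast eigenvalue exists only when $n\le\delta$, so in either case $M\le\delta(1+\ln5n)$.

For $h\in\mathcal H$, the sequence $y=p(S)h$ lies in $\mathcal H_s$, and $\|y\|_1\le\frac54\|h\|_1$. Combining (3)–(5),

$$\|S^{M+t}h\|_1\le\Big(\tfrac14+\tfrac52n\sqrt{mK}\,e^{-t/(2\delta)}\Big)\|h\|_1 .$$

The bracket is at most $1/2$ for $t=\lceil\delta\ln(100Kmn^2)\rceil$. By Lemma 1, $T(\gamma)\le M+t\le\delta\ln(500e^2Kmn^3)$. ∎

### A. Analysis

Let $W$ be the controllability Gramian, given by

$$W=FWF^\top+G\Gamma G^\top. \tag{6}$$

For $\delta\ge2$, put $a=1-1/\delta$ and consider the following LMIs in $Y$:

$$Y\succeq0,\qquad Y\succeq\frac{FYF^\top}{a}+\frac{G\Gamma G^\top}{1-a},\qquad Y\preceq2m\delta\,W. \tag{7}$$

The middle inequality is the Schur complement form of the ellipsoid condition in [1, Theorem 2]. The last one is new. It ties the parameter $a$, which [1] selects by grid search, to the recovery time. Define

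$$\Lambda=9+2\ln m+3\ln n .$$

**Theorem 1.** *For system (1) and $\delta\ge2$:*

1. *If (7) is feasible, then $T(\gamma)\le\Lambda\delta$.*
2. *If $\delta\ge17\,T(\gamma)$, then (7) is feasible.*

***Proof:*** Iterating the middle inequality gives $Y\succeq\delta\sum_ka^{-k}F^kG\Gamma G^\top(F^\top)^k$. Conversely, this series satisfies that inequality with equality whenever it converges. Hence (7) is feasible if and only if

$$\sum_ka^{-k}|h_k|^2\le2m\|h\|_2^2\quad\text{for all }h\in\mathcal H. \tag{8}$$

Since $a^{-k}\ge e^{k/\delta}$ and $\ln7400<9$, part 1 follows from Lemma 3.

For part 2, write $T=T(\gamma)$ and $r=2^{1/(2T)}$. Lemma 1 gives

$$\|S^{jT}h\|_1\le2^{-j}\|h\|_1,\qquad\|h\|_1\le2\sum_{k<T}\|h_k\|_1\le2\sqrt{mT}\,\|h\|_2 .$$

In particular, the spectral radius of $S$ is less than $1/r$. For $|z|=r$, summing over blocks of length $T$ gives

$$|\hat h(z)|\le\sum_{j\ge0}2^{(j+1)/2-j}\|h\|_1\le10\sqrt{mT}\,\|h\|_2. \tag{9}$$

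We convert (9) into decay by Parseval's identity, in the manner of the Gearhart–Prüss theorem. Regard $\mathcal H$ as a Hilbert space, and put $Ch=h_0$. Then $C^*C=I-S^*S$ and $\hat h(z)=C(I-zS)^{-1}h$. For $|w|=r$,

$$(I-wS^*)^{-1}C^*\,C(I-w^{-1}S)^{-1}=\sum_{t\ge0}w^tS^{*t}+\sum_{t\ge1}w^{-t}S^t .$$

To check this, multiply by $I-wS^*$ on the left and by $I-w^{-1}S$ on the right.

Apply the identity to $g\in\mathcal H$. By (9), the factor $(I-wS^*)^{-1}C^*$ has norm at most $10\sqrt{mT}$. It acts on $\hat g(1/w)$, whose mean square over $|w|=r$ is at most $\|g\|_2^2$. Therefore

$$\sum_{t\ge0}2^{t/T}\|S^{*t}g\|_2^2\le100\,mT\|g\|_2^2 .$$

The norms $\|S^{*t}g\|_2$ are nonincreasing in $t$. Keeping the $T$ terms with $(j-1)T<t\le jT$ and passing to adjoints, we get

$$\|S^{jT}h\|_2^2\le200\,m\,2^{-j}\|h\|_2^2 .$$

This also holds for $j=0$.

Normalize $\|h\|_2=1$, draw $k$ with probability $|h_k|^2$, and set $X=2^{k/T}$. The last inequality gives $\Pr(X\ge x)\le400m/x$ for $x\ge1$. Integrating this tail bound,

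$$\mathbb EX^{1/11}\le\tfrac{11}{10}(400m)^{1/11}<2m .$$

If $\delta\ge17T$, then $a^{-k}\le e^{k/(\delta-1)}\le e^{k/(16T)}\le X^{1/11}$. This proves (8). ∎

The next corollary of Lemma 3 limits how much any redesign of the bounds can change the recovery time. Its upper bound is a discrete $\ell^1$ analogue of Erdélyi's infinite–finite range inequality [6, Theorem 3.1].

**Corollary 1.** *If $(F,G)$ is controllable, then for all $\gamma$,*

$$\frac1{2(1-\rho)}\le T(\gamma)\le\frac{20n}{1-\rho}.$$

*Changing the bounds thus multiplies the recovery time by at most $40n$. For every $n$, there is a plant for which tightening them multiplies it by at least $n$.*

***Proof:*** An eigenvector in (2) gives $\rho^T\le1/2$. Hence $T(1-\rho)\ge1-\rho^T\ge1/2$.

For the upper bound, Lemma 1 lets us assume $m=1$. Take $\delta=2/(1-\rho)$ and $r^2=e^{1/\delta}$. Then $r^2-1\le0.65(1-\rho)$ and $1-r|\lambda_j|\ge0.67(1-|\lambda_j|)$, so each factor in Lemma 2 is at most 4. Lemma 3 with $K=4^n$ gives $T\le10n\delta$.

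Finally, let $G=I$, $F^\top e_j=e_{j+1}/2$ for $j<n$, and $F^\top e_n=0$. Equal bounds give $T=1$. If $\gamma_1,\dots,\gamma_{n-1}$ are made small enough, then $c=e_1$ violates (2) at $t=n-1$. ∎

**Remark 1.** Try $\delta=2,4,8,\dots$ and stop at the first feasible value. Then

$$T(\gamma)\le\Lambda\delta\le34\Lambda\,T(\gamma).$$

For rational data this takes polynomial time. On the controllable subspace, each trial checks $\rho^2<a$, solves a Lyapunov equation, and tests one matrix for semidefiniteness. By Corollary 1 there are $O(\log(2n/(1-\rho)))$ trials. This number is polynomial in the input length, because $1/(1-\rho^2)\le\|P\|$ for the solution of the rational linear system $P=F^\top PF+I$.

### B. Synthesis

Let $\bar\gamma$ be the physical bounds. As in [1], let the dangerous set be a finite union of half-spaces, $\mathcal D=\bigcup_j\{x:c_j^\top x\ge b_j\}$ with $b_j>0$. Fix $a_0\in(\rho^2,1)$ and impose the safety conditions

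$$0<\gamma_i\le\bar\gamma_i,\qquad Z\succeq0,\qquad Z\succeq\frac{FZF^\top}{a_0}+\frac{G\Gamma G^\top}{1-a_0},\qquad m\,c_j^\top Zc_j<b_j^2. \tag{10}$$

For fixed $\delta$, conditions (6), (7), and (10) are jointly linear in $(\gamma,W,Y,Z)$.

**Theorem 2.** *Every solution of (6), (7), (10) satisfies $\mathcal R\cap\mathcal D=\emptyset$ and $T(\gamma)\le\Lambda\delta$. A solution exists whenever $\delta\ge17T_{\rm opt}$. The first feasible $\delta\in\{2,4,8,\dots\}$ therefore gives safe bounds with*

$$T(\gamma)\le\Lambda\delta\le34\Lambda\,T_{\rm opt}.$$

***Proof:*** Let $h$ correspond to $c=c_j$. For $x\in\mathcal R$,

$$c_j^\top x\le\|h\|_1\le\Big(\frac m{1-a_0}\sum_ka_0^{-k}|h_k|^2\Big)^{1/2}\le(m\,c_j^\top Zc_j)^{1/2}<b_j .$$

The deadline follows from Theorem 1.

For existence, take $\gamma$ attaining $T_{\rm opt}$. Theorem 1 supplies $W$ and $Y$. Since $a_0>\rho^2$, some $Z\succeq0$ satisfies the third condition in (10) with equality. Multiplying $(\gamma,W,Y,Z)$ by a small positive number preserves these relations and enforces the remaining ones. ∎

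**Remark 2.** The scaling argument shows that $T_{\rm opt}$ itself is attained by safe bounds. Safety therefore costs no recovery time if the ratios between the bounds are chosen well, although it may slow the response from a fixed initial state. To retain authority, one can maximize a concave function of $\gamma$ subject to (6), (7), and (10).

### C. Limits of Approximation

An algorithm *estimates* a quantity $T$ within a factor $f$ if it returns a number in $[T,fT]$. ETH [8] implies that 3SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

**Theorem 3.** *Given a 3SAT formula of length $N$ and an integer $L\ge1$, one can construct in time $N^{O(L)}$ a rational pair $(F,G)$, with $F$ nilpotent, such that:*

- *if the formula is unsatisfiable, then $T(1,\dots,1)=1$;*
- *if it is satisfiable, then $T(\gamma)>L$ for every $\gamma$.*

*Consequently, estimating $T(\gamma)$ or $T_{\rm opt}$ within any constant factor is NP-hard. Under ETH, neither can be estimated in polynomial time within a factor $o(\ln mn/\ln\ln mn)$.*

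***Proof:*** We use the gap version of Max-Cut [9]. There are rational constants $0<\alpha<\alpha'\le1$ and a polynomial-time map from formulas to multigraphs $(V,E)$ with the following property. The largest fraction $\mu$ of edges in a cut is at least $\alpha'$ if the formula is satisfiable, and at most $\alpha$ otherwise.

*Step 1: a gap between two norms.* We adapt the Max-Cut gadget for sparsest cut in [10]. Define matrices $A_0,B_0$ acting on $c=(x,y)\in\mathbb R^V\times\mathbb R$, with four rows per edge $uv$:

$$A_0c:\ \ x_u-x_v,\ \ x_u-x_v,\ \ 2y,\ \ 2y;\qquad B_0c:\ \ x_u\pm y,\ \ x_v\pm y .$$

Write $x=x'+x''$, where $x'$ is $x$ clipped to $[-|y|,|y|]$, and put $e=2\sum_{uv\in E}(|x''_u|+|x''_v|)$. By convexity, $\sum_{uv\in E}|x'_u-x'_v|\le2\mu|E||y|$. Hence

$$\|B_0c\|_1=4|E||y|+e,\qquad\|A_0c\|_1\le4(1+\mu)|E||y|+e\le(1+\mu)\|B_0c\|_1 .$$

Now let $x\in\{\pm1\}^V$ be a maximum cut, and take $c=(\pm x,1)$ with a fair random sign. Each entry of $B_0c$ has expected modulus 1. Each entry of $A_0c$ has modulus at most 2, and $\|A_0c\|_1=4|E|(1+\mu)$.

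We amplify the gap by tensor powers, as is standard for matrix norms [11]. If $\|Ac\|_1\le\kappa\|Bc\|_1$ for all $c$, then summing over the rows of any matrices $U,U'$ gives

$$\|(U\otimes A\otimes U')c\|_1\le\kappa\|(U\otimes B\otimes U')c\|_1. \tag{11}$$

Fix a constant integer $q$ with $((1+\alpha')/(1+\alpha))^q\ge16$. Put $A=\frac18(A_0/(1+\alpha))^{\otimes q}$ and $B=B_0^{\otimes q}$, and let $p$ be their common number of rows.

In the unsatisfiable case, (11) gives $\|Ac\|_1\le\frac18\|Bc\|_1$ for all $c$. In the satisfiable case, the tensor product $\xi$ of $q$ independent copies of the random vector above satisfies

$$\mathbb E|[B\xi]_i|=1,\qquad|[A\xi]_i|\le2^q,\qquad\|A\xi\|_1\ge2p. \tag{12}$$

*Step 2: the plant.* Choose an integer $t=O(L)$ with $t\ge L$ and

$$2^t>2L(t+1)\,8^L\,2^{qL}. \tag{13}$$

Put $M_k=A^{\otimes k}\otimes B^{\otimes(t-k)}$ for $0\le k\le t$. We define $F^\top$ and $G^\top$ by their action on a vector $c$ with three parts.

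The first part consists of blocks $c^{(0)},\dots,c^{(t)}$ in the domain of the $M_k$. Let $y_i$, $i\in\mathcal I$, list the entries of all the vectors $M_kc^{(k)}$, so that $|\mathcal I|=(t+1)p^t$. The second part consists of scalars $z_{i,1},\dots,z_{i,L}$ for each $i\in\mathcal I$. The third is one scalar $z_*$. The last two parts will penalize very unequal bounds.

The map $F^\top$ performs the simultaneous update

$$c^{(0)}\leftarrow0,\quad c^{(k+1)}\leftarrow c^{(k)},\quad z_{i,1}\leftarrow0,\quad z_{i,l+1}\leftarrow\frac{z_{i,l}}8,\quad z_*\leftarrow\frac1{8|\mathcal I|}\sum_iz_{i,L}.$$

There is one actuator for each $i\in\mathcal I$ and each $\epsilon\in\{\pm1\}^{L+1}$, with

$$[G^\top c]_{i,\epsilon}=y_i+\epsilon_0z_*+\sum_{l=1}^L\epsilon_lz_{i,l}. \tag{14}$$

The matrix $F$ is nilpotent, and the construction takes time $N^{O(L)}$.

*Step 3: the unsatisfiable case.* Let $\Phi(c)=2^{-L-1}\|G^\top c\|_1$. This is the sum over $i$ of the expected modulus of (14) for uniform signs. By convexity and symmetry, deleting terms from (14) does not increase that expectation. So each of

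$$\sum_i|y_i|,\qquad\sum_i|z_{i,L}|,\qquad\sum_i\mathbb E\Big|\sum_{l<L}\epsilon_lz_{i,l}\Big|$$

is at most $\Phi(c)$. By (11), $\|M_{k+1}v\|_1\le\frac18\|M_kv\|_1$ for all $v$. After one update, each of the three terms in (14) therefore contributes at most $\Phi(c)/8$. Thus $\Phi(F^\top c)\le\frac38\Phi(c)$, and Lemma 1 gives $T(1,\dots,1)=1$.

*Step 4: the satisfiable case.* Suppose that $T(\gamma)\le L$. Then every $h\in\mathcal H$ satisfies

$$\sum_{k\ge L}\|h_k\|_1\le\sum_{k<L}\|h_k\|_1. \tag{15}$$

Put $\sigma_i=\sum_\epsilon\sqrt{\gamma_{i,\epsilon}}$, and let $\bar\sigma$ be the mean of the $\sigma_i$.

First take $z_{i,1}=1$ and all other coordinates zero. Then $\|h_k\|_1=8^{-k}\sigma_i$ for $k<L$, and $\|h_L\|_1=8^{-L}\bar\sigma$. By (15), $\sigma_i\ge\frac128^{-L}\bar\sigma$ for every $i$.

Next let $c^{(0)}$ be the tensor product of $t$ independent copies of $\xi$, with all other coordinates zero. By (12),

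$$\mathbb E\sum_{k<L}\|h_k\|_1\le L\,2^{qL}(t+1)p^t\bar\sigma,\qquad\|h_t\|_1\ge\tfrac128^{-L}\bar\sigma(2p)^t .$$

In view of (13), this contradicts (15).

*Step 5: consequences.* An estimate within a factor $L$ distinguishes the two cases. Taking $L$ constant gives NP-hardness.

For $L=\lceil N^{1/4}\rceil$, we have $mn\to\infty$ and $\ln mn=O(L\ln N)$, so $\ln mn/\ln\ln mn=O(L)$. A polynomial-time estimate within $o(\ln mn/\ln\ln mn)$ would then decide 3SAT in time $2^{O(N^{1/4}\log N)}$. After repeated clauses are removed, $N=O(v^3\log v)$, so this time is $2^{o(v)}$. ∎

## IV. ILLUSTRATIVE EXAMPLES

### A. A Planar System

The example in [1] has characteristic polynomial $z^2-0.96z+0.2089$, with roots $\lambda_1\approx0.627$ and $\lambda_2\approx0.333$. We claim that $2\le T(\gamma)\le4$ for all bounds. The lower bound is Corollary 1.

For the upper bound, we check (2) at $t=4$ on real scalar solutions of the recurrence. Both sides are linear on each planar sector where no $h_k$ changes sign. By continuity, it suffices to check solutions that have a zero.

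The solution $0,1,0.96,0.7127,\dots$ has total mass less than $4.02$, and its first four terms sum to more than $2.67$. The other solutions with a zero are multiples of its backward extensions. The first backward term has modulus $1/0.2089>4.02$, and each further step multiplies the modulus by at least $1/\lambda_2>2$. In every such extension, the first term therefore outweighs all the rest.

### B. The Logarithm Occurs with One Actuator

We now show, without any complexity assumption, that the term $\ln n$ in Theorem 1 is needed even when $m=1$. The construction uses lacunary products, as in the Wiener–Pitt phenomenon of harmonic analysis.

Let $L$ be large, $M=3^L$, and $n=4M^2$. Put

$$\psi(\theta)=\frac1L\sum_{l=0}^{L-1}\sin3^l\theta,\qquad\phi_j=\frac{2\pi j}n,\qquad\lambda_j=\rho\,e^{i(\phi_j+\psi(\phi_j)/n)},\qquad\rho=e^{-1/(10n)},$$

for $0\le j<n$. These poles are closed under conjugation, and their arguments are more than $4/n$ apart. Take a real controllable single-input plant with these poles. We claim that (7) is feasible at $\delta=100n$, while $T\ge(n\ln n)/25$.

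*Feasibility.* Apply Lemma 2 with $r^2=1/a$. On $|z|=r$, the nearest pole on each side contributes at most $25n$ to $\sum_j(1-\rho^2)/|1-\bar\lambda_jz|^2$. A pole at angular distance $\theta$ has $|1-\bar\lambda_jz|^2\ge\theta^2/3$, so the others contribute less than $n$ in total. The product in Lemma 2 is thus at most $\exp(51n/(100n-1))<2$, which gives (8).

*Slow recovery.* Take $h_k=\frac1n\sum_j\lambda_j^k$, and let $c_\nu(x)$ be the Fourier coefficients of $e^{ix\psi}$. Then

$$\rho^{-k}h_k=\frac1n\sum_je^{ik\phi_j}e^{i(k/n)\psi(\phi_j)}=\sum_{\nu\equiv-k\ (\mathrm{mod}\ n)}c_\nu(k/n). \tag{16}$$

Let $Q=\lfloor L/10\rfloor$. For $0\le x\le Q$, the numbers $|c_\nu(x)|$ are dominated by the Fourier coefficients of $\exp(\frac QL\sum_l\cos3^l\theta)$, which sum to $e^Q$. Hence

$$\sum_{k<Qn}|h_k|\le Qe^Q. \tag{17}$$

Now write $c_\nu=c_\nu(L)$. The Fourier coefficients of $e^{i\sin\theta}$ are the Bessel values $J_p(1)$. From $0<J_0(1)<0.766$ and $|J_p(1)|\le2^{-|p|}/|p|!$, their moduli sum to less than $0.81$ in each residue class modulo 3. Induction on the factors of $e^{iL\psi}=\prod_le^{i\sin3^l\theta}$ gives $|c_\nu|\le0.81^L$.

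Parseval's identity gives $\sum|c_\nu|^2=1$ and $\sum\nu^2|c_\nu|^2\le M^2/4$. It follows that

$$\sum_{|\nu|\le M}|c_\nu|\ge\tfrac34(0.81)^{-L},\qquad\sum_{|\nu|>M^2}|c_\nu|<1 .$$

Use (16) at $k=Ln-\nu$ for $|\nu|\le M$. Replacing $k/n$ by $L$ costs at most $(2M+1)M/n<1$ in total. Dropping the other members of each residue class costs less than 1 in total. Therefore

$$\|h\|_1\ge e^{-(L+1)/10}\big(\tfrac34(0.81)^{-L}-2\big).$$

This grows at least like $e^{0.11L}$, so it exceeds $2Qe^Q$ for large $L$. By (17) and Lemma 1, $T>Qn\ge(n\ln n)/25$.

## V. CASE STUDY: PLATOONING

Extend the three-vehicle state matrix of [1] to $N$ vehicles, with the same parameters. Let $d$ and $v$ be the spacing and velocity errors, and put $[Ev]_i=v_{i+1}-v_i$. The model is

$$d_{k+1}=d_k+0.5Ev_k,\qquad v_{k+1}=-0.2E^\top d_k+(0.9I-0.3E^\top E)v_k+0.5w_k ,$$

where $w_k$ is the bounded secondary command. We show that $T(\gamma)=\Theta(N^2)$, uniformly over all bounds on $w_k$.

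The system is controllable. Its poles are $0.9$ and the roots of

$$z^2-(1.9-0.3\mu_j)z+0.9-0.2\mu_j,\qquad\mu_j=4\sin^2\frac{\pi j}{2N},\quad1\le j<N .$$

Nonreal roots have modulus at most $\sqrt{0.9}$. Real roots $z_1,z_2$ lie in $(0,1)$ and satisfy

$$\frac1{1-z_1}+\frac1{1-z_2}=\frac1{\mu_j}+3 .$$

For large $N$ the roots with $j=1$ are real. Corollary 1 then gives $T(\gamma)\ge1/(4\mu_1)\ge N^2/(4\pi^2)$.

For the upper bound, each root of the $j$th quadratic satisfies $1/(1-|z|)\le\tau_j:=N^2/(4j^2)+20$. Apply (3) to all poles, with exponent $\lceil\tau_j\ln(40j^2)\rceil$ for these roots and exponent 22 for the pole $0.9$. The hypothesis of (3) holds because $\pi^2/120+0.9^{22}<1/5$. Since $p(S)=0$, we obtain

$$T(\gamma)\le22+2\sum_{j<N}\lceil\tau_j\ln(40j^2)\rceil=O(N^2).$$

Thus the tightening needed to prevent crashes changes the time to undo an attack by at most a constant factor, however long the platoon is.

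## VI. CONCLUSION

For a stable system in which attacker and operator share the same actuator bounds, the time to undo the worst attack depends on those bounds only through their ratios. One additional LMI estimates this time within a factor $O(\log2mn)$ and yields safe bounds that are optimal within the same factor. Under ETH, polynomial-time estimation cannot improve the factor by more than order $\log\log mn$. Closing that gap remains open, as does recovery with noise or with some actuators still compromised.
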